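# Pairwise Queries versus Confidence in Selective Classification: Sharp Conditions for All Sigmoidal Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective classifier passes a fixed fraction of its inputs to an expert. It can choose them by its confidence scores, or it can rank the inputs by pairwise queries and pass on the middle of the ranking. Vardhan, Choudhary, Modani and Mazumdar (2026) gave sufficient conditions for the second rule to be better in two cases: spherical features with a linear link, and Gaussian features with a smoothness penalty that grows with the dimension. We give conditions that work simultaneously for every rotationally invariant feature distribution, every sigmoidal link and every budget, with no penalty. When the expert follows the true model, our condition is also necessary for such a guarantee. Up to one exceptional case, it says that the confidence and labeling directions are the least similar pair among the confidence, labeling and true directions. For arbitrary experts, we find the exact criterion in the linear case at every sample size, and a two-sided, dimension-free criterion in the Gaussian case. The large-sample results persist under noisy queries.

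## 1 Introduction

Selective classification (Chow, 1970; El-Yaniv and Wiener, 2010) lets a classifier hand some datapoints to a costly expert. The usual rule, ConfSel, hands over those with the lowest confidence. This can waste the budget when confidences and labels come from different mechanisms, as Vardhan et al. (2026) observed for language models. They proposed PairSel-Middle, which sorts the data by asking the classifier to compare pairs and rejects the middle of the sorted list.

Their analysis uses generalized linear models with a link $g$. Unit vectors $w^\star,w_h,w_l,w_c\in\mathbb R^d$ describe the truth, the expert, the classifier's labels and the classifier's confidence. For $j,j'\in\{h,l,c\}$, write
$$\rho_j=\langle w^\star,w_j\rangle,\qquad \sigma_{jj'}=\langle w_j,w_{j'}\rangle,\qquad Q(v)=\langle w^\star,v\rangle\langle v,w_h-w_l\rangle .$$
For spherical features and a linear link, their sufficient condition for PairSel-Middle to be better is, up to terms that vanish with the sample size,
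$$Q(w_c)\ge \rho_h-\rho_l. \tag{1}$$
For Gaussian features and an $L$-smooth link, the right side carries a further term of order at least $Ld^{3/2}/g'(0)$. Since $|Q|\le2$, a fixed nonlinear link such as the logistic is excluded in high dimension.

This raises a question: *does the geometry of the four vectors alone ever guarantee that pairwise queries help, whatever the link, the dimension and the budget?* We show that it does, and for an ideal expert we determine exactly when.

### 1.1 Contributions

**1. All sigmoidal links.** Theorem 3 gives conditions on the inner products alone under which PairSel-Middle is strictly better on large samples. It covers all rotationally invariant features and needs no smoothness. For example, it applies whenever the three models err in orthogonal directions and $0<\rho_l<\rho_h$. In that case (1) fails unless $w_c=w^\star$.

**2. A characterization.** If $w_h=w^\star$, PairSel-Middle wins for all sigmoidal links and all budgets if and only if $\sigma_{lc}\le\min\{\rho_l,\rho_c\}$ or $\rho_c=\rho_l$. If the expert never errs, the criterion is $\min\{\rho_c,\sigma_{lc}\}\le\rho_l$. Theorem 4 gives the precise statements.

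**3. Sharp forms of the two earlier theorems.** In the linear case we give a necessary and sufficient condition at every sample size (Theorem 5). It shows that the correct limiting threshold in (1) is $Q(w_l)$. In the Gaussian case we obtain the same threshold with an explicit two-sided error that does not depend on $d$ (Theorem 6).

### 1.2 Related Works

**Selective classification.** The model, both algorithms and the question are due to Vardhan et al. (2026), whose spherical and Gaussian theorems are the only earlier comparisons of these two rules that we know. Our proofs of Theorems 5 and 6 use their decomposition of a feature along the rejection direction. We do not use their formulas for the rejection probabilities, which need a correction (Appendix A). Mozannar and Sontag (2020) describe the Bayes-optimal deferral rule. Jitkrittum et al. (2023) and Rabanser and Papernot (2025) study when confidence-based rules fall short of an optimal one. Here neither of the two rules need be optimal.

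**Pairwise queries.** Kane et al. (2017) and Xu et al. (2017) use comparisons to learn a classifier from fewer labels, whereas our classifier is fixed. For noisy queries we use the standard device of ranking by the fraction of comparisons won; see Heckel et al. (2019).

**Correlation inequalities.** Our tools are classical: two-point symmetrization (Baernstein and Taylor, 1976), Anderson's (1955) theorem, and differentiation with respect to a correlation (Plackett, 1954; Joag-Dev et al., 1983, for elliptical laws). Lemma 10 is an integrated form of the monotonicity results of Šidák (1968) and Das Gupta et al. (1972). Our contribution is to reduce the comparison of risks to one function of three correlations, and to find paths along which these tools control it.

**Organization.** Sections 2 and 3 fix the model and the algorithms. Section 4 states and discusses the results. Appendix A contains counterexamples, and Appendix B contains the proofs.

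## 2 Problem Setup

**Dataset and labels.** The datapoints $x_1,\dots,x_n$ are iid. Given the datapoints, the true, expert and classifier labels are independent, with
$$y_i^\star\sim\mathrm{Ber}(p_\star(x_i)),\qquad \tilde y_i\sim\mathrm{Ber}(p_h(x_i)),\qquad \hat y_i\sim\mathrm{Ber}(p_l(x_i)).$$
The classifier also reports a confidence $p_c(x_i)$. Where stated, we consider instead an *exact expert*, for whom $\tilde y_i=y_i^\star$.

**Selective risk.** Fix a rational budget $\alpha\in(0,1)$, and take $n$ such that $k=\alpha n$ is an integer. An algorithm rejects $k$ datapoints, which receive the expert's label. The others keep the classifier's label. The risk is the expected fraction of final labels that differ from $y_i^\star$.

**Pairwise queries.** A query on $(x,x')$ returns $\mathbf 1\{p_l(x)\ge p_l(x')\}$.

## 3 Algorithms

**ConfSel** rejects the $k$ datapoints with the smallest $|p_c(x_i)-\frac12|$. Its risk is $F_c$.

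**PairSel-Middle** orders the datapoints by $p_l$ using pairwise queries. It keeps the lowest $\lceil (n-k)/2\rceil$ and the highest $\lfloor (n-k)/2\rfloor$, and rejects the rest. Its risk is $F_p$.

## 4 When Are Pairwise Queries Better?

**Assumption 1 (Model).** There is a feature map $u=\varphi(x)\in\mathbb R^d$, $d\ge3$, such that $u$ is rotationally invariant and $\Pr[u=0]=0$. With scores $U_\star=\langle w^\star,u\rangle$ and $U_j=\langle w_j,u\rangle$, we have $p_j=g(U_j)$ for $j\in\{\star,h,l,c\}$. The link $g:\mathbb R\to[0,1]$ is continuous and non-decreasing, satisfies $g(-a)=1-g(a)$, and is strictly increasing on the common support $I$ of the scores.

Strict monotonicity rules out ties, which the earlier proofs also exclude. We call $g$ **sigmoidal** if it is moreover concave on $[0,\infty)$. Logistic and probit links of any slope qualify, and so does the linear link on the unit sphere, extended by constants.

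ConfSel is unchanged when $w_c$ is replaced by $-w_c$. We therefore always choose the sign so that
$$\rho_c\ge0,\qquad\text{and}\qquad \sigma_{lc}\le 0\ \text{ if }\rho_c=0 .$$

Put $\psi=2g-1$. Define $t>0$ by $\Pr[|U_l|\le t]=\alpha$, and let $q(a)=\mathbf 1\{|a|>t\}$. Set
$$\Delta=\tfrac12\psi(U_\star)\big(\psi(U_h)-\psi(U_l)\big),\qquad \Gamma=\mathbb E\big[\Delta\,(q(U_c)-q(U_l))\big].$$
For an exact expert, use $\Delta=\frac12(1-\psi(U_\star)\psi(U_l))$ instead.

**Lemma 2.** *Under Assumption 1, $|F_c-F_p-\Gamma|\le 3/\sqrt n$.*

Thus, once $n>9/\Gamma^2$, PairSel-Middle is strictly better if $\Gamma>0$ and ConfSel is strictly better if $\Gamma<0$. Assumption 1 is in force in all the results below.

**Theorem 3 (Rotationally Invariant Features, Sigmoidal Link).** *Let $0<\rho_l<\rho_h$, $w_c\ne w_l$ and $\rho_h\sigma_{ch}\le\rho_c$. Suppose that one of the following holds:*

*(i) $\rho_c\le\rho_l$ and $\sigma_{ch}\ge\max\{\sigma_{lc},\ \rho_c\sigma_{lh}/\rho_l\}$;*

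*(ii) $\rho_c\ge\rho_l\ge\min\{\rho_c,\sigma_{lc}\}$ and $\sigma_{ch}\ge\max\{\sigma_{lh},\ \rho_h\rho_c\}$.*

*Then $\Gamma>0$ for every rotationally invariant feature distribution, every sigmoidal link and every budget.*

As an example, suppose that the components of $w_h,w_l,w_c$ orthogonal to $w^\star$ are mutually orthogonal, and that $0<\rho_l<\rho_h$. Then $\sigma_{jj'}=\rho_j\rho_{j'}$ for $j\ne j'$, and the theorem applies for **every** $\rho_c\in[0,1]$. Condition (1) reduces here to $\rho_c^2\ge1$.

For an ideal expert, the conditions cannot be improved.

**Theorem 4 (Characterization).** *Let $0<\rho_l<1$ and $w_c\ne w_l$. Consider either of the following settings, with its condition.*

*(a) The expert has $w_h=w^\star$, and the condition is*
$$\sigma_{lc}\le\min\{\rho_l,\rho_c\}\quad\text{or}\quad\rho_c=\rho_l. \tag{2}$$

*(b) The expert is exact, $w_c\neq w^\star$, and the condition is*
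$$\min\{\rho_c,\sigma_{lc}\}\le\rho_l. \tag{3}$$

*If the condition holds, then $\Gamma>0$ for every rotationally invariant feature distribution, every sigmoidal link and every budget. If it fails, then for spherical features, and also for Gaussian features, some smooth sigmoidal link and some budget give $\Gamma<0$.*

In setting (a), condition (1) reads $\rho_c(\rho_c-\sigma_{lc})\ge1-\rho_l$. This forces $\sigma_{lc}\le\rho_c-(1-\rho_l)\le\min\{\rho_l,\rho_c\}$. So (2) is weaker than (1), although it covers all sigmoidal links. It also gives a precise form to the observation of Vardhan et al. that $\sigma_{lc}$ should be small.

Their synthetic experiment has spherical features, a logistic link, an exact expert and $\rho_c<\rho_l$. It lies outside both of their theorems, and its model is covered by (b). Appendix A shows that concavity cannot be dropped from (a).

We next return to the two settings of Vardhan et al., with no restriction on the four unit vectors.

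**Theorem 5 (Spherical Features, Linear Link).** *Let $u$ be uniform on $\mathbb S^{d-1}$ and $g(a)=(1+a)/2$ on $[-1,1]$. There are numbers $\kappa_n>0$ and $\eta_n\ge0$, depending only on $(n,\alpha,d)$, such that*
$$F_c-F_p=\kappa_n\Big(Q(w_c)-(1-\eta_n)Q(w_l)-\eta_n\frac{\rho_h-\rho_l}{d}\Big).$$
*They are given in (9) below. As $n\to\infty$, $\eta_n\to0$ and $\kappa_n$ has a positive limit.*

Hence $F_c\ge F_p$ exactly when the bracket is non-negative. If $0\le\rho_l<\rho_h$, the limiting threshold $Q(w_l)=-\rho_l(1-\sigma_{lh})$ is non-positive, while the threshold in (1) is positive.

**Theorem 6 (Gaussian Features, Smooth Link).** *Let $u\sim\mathcal N(0,I_d)$, let $g'$ be $L$-Lipschitz with $g'(0)>0$, and put $\delta=\max\{1,t\}L/g'(0)$. With $\phi$ the standard normal density,*
$$\left|\frac{\Gamma}{4g'(0)^2\,t\,\phi(t)}-\big(Q(w_c)-Q(w_l)\big)\right|\le(6\delta+3\delta^2)\arccos|\sigma_{lc}| .$$

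The sign of $Q(w_c)-Q(w_l)$ therefore identifies the better algorithm whenever its magnitude exceeds the right side. This error does not depend on $d$, and it vanishes as $w_c\to w_l$. No concavity is needed here.

Finally, exact answers to the queries are not essential. Let $\Lambda:[-1,1]\to[0,1]$ be non-decreasing, with $\Lambda(-a)<\Lambda(a)$ for $a>0$. Flipping each answer with a fixed probability below $\frac12$ is one example of the following noise model.

**Proposition 7 (Noisy Queries).** *Suppose that a query on $(x,x')$ returns $1$ with probability $\Lambda(p_l(x)-p_l(x'))$, using fresh randomness. Query each $x_i$ against $x_{i+1},\dots,x_{i+m}$ (indices mod $n$), where $m<n$ and $m\to\infty$ arbitrarily slowly. Reject the middle $k$ datapoints in the order of their average answers. Then the risk $F_p'$ of this rule satisfies $F_c-F_p'\to\Gamma$.*

## 5 Conclusion

For an ideal expert, comparing three inner products decides whether pairwise queries help for all sigmoidal links and budgets. For one fixed link and budget the winning region can be larger, as Theorem 5 shows. For a general expert, Theorem 3 gives sufficient conditions only, and we leave the full characterization open.

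## Appendix A. Additional Theoretical Details

**A correction to the earlier analysis.** Let $r$ be the probability that an independent datapoint is more confident than $x$. ConfSel rejects $x$ with probability $\Pr[\mathrm{Bin}(n-1,r)\ge n-k]$. Lemma 1 of Vardhan et al. uses $r^{n-k}$ instead, whose mean is $1/(n-k+1)$ rather than $\alpha$. Their Lemma 2 has the same problem.

Theorem 5 confirms the conclusion of their spherical theorem when $0\le\rho_l<\rho_h$, but that conclusion can fail otherwise. Take
$$w^\star=e_1,\quad w_h=e_2,\quad w_l=(e_1+e_2)/\sqrt2,\quad w_c=(e_1+e_3)/\sqrt2 .$$
Then $\rho_h-\rho_l=-\frac1{\sqrt2}<Q(w_c)=-\frac1{2\sqrt2}<Q(w_l)=\frac12-\frac1{\sqrt2}$. So (1) holds strictly, yet ConfSel is strictly better for large $n$.

**Concavity is needed.** Take spherical features, $w_h=w^\star$, $0<\rho_l<1$, and $w_c$ orthogonal to $w^\star$ and $w_l$. Condition (2) holds. Let $\psi(a)=\operatorname{sign}(a)\mathbf 1\{|a|>b\}$, with $t$ small and $\rho_lt+\sqrt{1-\rho_l^2}<b<1$.

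Then $\Delta\ge0$ everywhere, and $\Delta=0$ on $\{|U_l|\le t\}$. Also $\Delta\geq\frac12$ on the open set $\{U_\star>b>U_l\}$, which meets $\{U_c=0\}$. Hence $\Gamma<0$. This remains true after convolving $\psi$ with a narrow Gaussian, which gives a link satisfying Assumption 1.

## Appendix B. Proofs

### B.1 Proofs of Lemma 2 and Proposition 7

**Proof of Lemma 2.** A $\mathrm{Ber}(p)$ label is wrong with probability $p+p_\star-2pp_\star$. Rejecting $x$ therefore lowers the conditional error by $(2p_\star-1)(p_h-p_l)=\Delta$. For an exact expert it lowers the error by $\frac12(1-\psi(U_\star)\psi(U_l))$. If $S_c$ and $S_p$ are the two rejected sets, then
$$F_c-F_p=\frac1n\mathbb E\sum_{i\in S_p}\Delta_i-\frac1n\mathbb E\sum_{i\in S_c}\Delta_i. \tag{4}$$
Replacing these sets by $S_p^\circ=\{i:|U_{l,i}|\le t\}$ and $S_c^\circ=\{i:|U_{c,i}|\le t\}$ turns the right side into $\Gamma$.

The sets $S_c$ and $S_c^\circ$ are nested, and $|S_c^\circ|$ is binomial with mean $k$. Likewise, the two tails kept by PairSel-Middle are nested with $\{i:U_{l,i}<-t\}$ and $\{i:U_{l,i}>t\}$ respectively, whose sizes are binomial with mean $(n-k)/2$. Each binomial has standard deviation at most $\sqrt n/2$, so
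$$\mathbb E|S_c\triangle S_c^\circ|\le\sqrt n/2,\qquad \mathbb E|S_p\triangle S_p^\circ|\le\sqrt n+1. \tag{5}$$
The lemma follows from $|\Delta|\le1$. ∎

**Proof of Proposition 7.** Let $\beta(a)=\mathbb E\Lambda(g(a)-g(U_l))$. It is continuous, since $g(U_l)$ has no atoms and $\Lambda$ has countably many jumps. It is strictly increasing on $I$, because for $a<a'$ the integrand strictly increases on the event $a<U_l<a'$.

Given $x_i$, its average answer $\hat\beta_i$ is a mean of $m$ iid Bernoulli variables with mean $\beta(U_{l,i})$. Thus $\mathbb E|\hat\beta_i-\beta(U_{l,i})|\le1/(2\sqrt m)$, and the empirical law of the $\hat\beta_i$ converges weakly in probability to that of $\beta(U_l)$. The latter has a continuous distribution function that is strictly increasing on an interval. So the two cutoffs converge in probability to $\beta(\pm t)$, and the rejected set differs from $S_p^\circ$ in $o(n)$ points in expectation. Now apply (4) and (5). ∎

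### B.2 Proofs of Theorems 3 and 4

#### B.2.1 Preliminaries

Let $\mathcal E$ be the convex set of $(x,y,z)$ for which
$$\Sigma=\begin{pmatrix}1&x&y\\x&1&z\\y&z&1\end{pmatrix}$$
is positive semidefinite. Within $[-1,1]^3$, this means $(z-xy)^2\le(1-x^2)(1-y^2)$, a condition symmetric in the three entries. In particular:

- A triple in $[-1,1]^3$ lies in $\mathcal E$ if one entry is the product of the other two.
- $(x,x,z)\in\mathcal E$ if and only if $2x^2-1\le z\le1$.

Let $A,B,V$ be the projections of $u$ on unit vectors $a,b,v$ with Gram matrix $\Sigma$. Such vectors exist because $d\geq3$. Define
$$T(x;y,z)=\mathbb E[\psi(A)\psi(B)q(V)].$$
Rotational invariance makes $T$ well defined, and $T(x;y,z)=T(x;z,y)$. For the expert $w_h$,
$$2\Gamma=\big[T(\rho_h;\rho_c,\sigma_{ch})-T(\rho_l;\rho_c,\sigma_{lc})\big]-\big[T(\rho_h;\rho_l,\sigma_{lh})-T(\rho_l;\rho_l,1)\big]. \tag{6}$$
We need three properties of $T$ for sigmoidal links.

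**Lemma 8.** *If $(x,y,z)\in\mathcal E$, $x>0$ and $0\le y\le x$, then $T(x;y,z)\le T(x;x,1)$. The inequality is strict if $|z|<1$.*

**Lemma 9.** *Consider a segment in $\mathcal E$ on which $x\ge0$ is constant and $y,z$ are non-decreasing. If $z$ varies, assume $y\ge\max\{0,xz\}$ on the segment. If $y$ varies, assume $z\ge\max\{0,xy\}$ on the segment. Then $T$ is non-decreasing along it.*

**Lemma 10.** *If $x\le x'$ and $(x,y,z),(x',y,z)\in\mathcal E$, then $T(x';\lambda y,\lambda z)-T(x;\lambda y,\lambda z)$ is non-increasing in $\lambda\in[0,1]$.*

The triples in Lemma 10 lie in $\mathcal E$ by convexity, since $(x,0,0)$ and $(x',0,0)$ do.

**Proof of Lemma 8.** We have
$$T(x;x,1)-T(x;y,z)=\mathbb E[\psi(A)\psi(B)(q(B)-q(V))],$$
which is zero if $|z|=1$. Let $|z|<1$. Let $\xi_1,\xi_2$ be the coordinates of $u$ in the orthogonal directions $b+v$ and $b-v$, and let $u'$ be its remaining component. Then
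$$B=b_1\xi_1+b_2\xi_2,\qquad V=b_1\xi_1-b_2\xi_2,\qquad A=a_1\xi_1+a_2\xi_2+W .$$
Here $b_1,b_2>0$, $W=\langle a,u'\rangle$, $a_1=(x+y)/\|b+v\|>0$ and $a_2=(x-y)/\|b-v\|\ge0$.

Put $A_\pm=a_1|\xi_1|\pm a_2|\xi_2|$ and $B_\pm=b_1|\xi_1|\pm b_2|\xi_2|$. The function $P(s)=\frac12[\psi(s+W)+\psi(s-W)]$ is odd and non-decreasing. Averaging the integrand over the eight sign changes of $(\xi_1,\xi_2,u')$, all of which preserve the law of $u$, gives
$$\tfrac12\big[P(A_+)\psi(B_+)-P(A_-)\psi(B_-)\big]\big[q(B_+)-q(B_-)\big].$$
Both factors are non-negative, since $A_+\ge|A_-|$ and $B_+\ge|B_-|$.

On the event $|V|\le t<|B|$, the second factor is $1$. On this event we also have $A_+>0$ and $B_+>|B_-|$. All arguments of $\psi$ lie in $[-\|u\|,\|u\|]\subseteq I$, so $P(A_+)>0$ and $\psi(B_+)>|\psi(B_-)|$. The first factor is then positive. The event has positive probability: $\Pr[\|u\|>t]>0$, and on each sphere of radius greater than $t$, the sets $\{|V|\le t\}$ and $\{|B|\le t\}$ are distinct bands of equal area. ∎

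**Smoothing and differentiation.** We use Anderson's (1955) theorem in the following form. *If $K\subseteq\mathbb R^m$ is convex and symmetric about $0$, and $f\ge0$ is integrable and even with convex superlevel sets, then for every vector $e$ the function $s\mapsto\int\mathbf 1_K(se+w)f(w)\,dw$ is even and non-increasing on $[0,\infty)$.*

Lemmas 9 and 10 assert non-strict inequalities between values of $T$, so we may prove them after the following approximations.

1. Replace $q$ by bounded smooth even functions, non-decreasing on $[0,\infty)$, that converge to it pointwise.
2. Convolve $\psi$ with a narrow Gaussian. By concavity and oddness, $\psi'$ is a mixture of indicators of symmetric intervals. By Anderson's theorem the smoothed derivative is still non-negative, even and non-increasing on $[0,\infty)$.
3. Write $(A,B,V)=\Sigma^{1/2}w$, where $w$ consists of the first three coordinates of $u$. The integrand is now bounded and continuous. So we may approximate the law of $w$ weakly by densities $f_0(\|w\|^2)$ with $f_0\in C_c^\infty((0,\infty))$.
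4. Multiply all triples by $1-\epsilon$. This makes $\Sigma$ positive definite and preserves the hypotheses of both lemmas, and $T$ is continuous in $\Sigma$.

Define $f_{j+1}(r)=\frac12\int_r^\infty f_j$. Then $f_1$ and $f_2$ are non-negative and non-increasing, with bounded support. Let
$$[G]_j=\int_{\mathbb R^3}G(Mw)f_j(\|w\|^2)\,dw,\qquad MM^\top=\Sigma,$$
which does not depend on the choice of $M$. Since $wf_j(\|w\|^2)=-\nabla_w f_{j+1}(\|w\|^2)$, integration by parts shows that the derivative of $[G]_j$ along a path of matrices is
$$\int\nabla G(Mw)^\top\dot Mw\,f_j(\|w\|^2)\,dw=\big[\operatorname{tr}(\nabla^2G\,\dot MM^\top)\big]_{j+1}=\tfrac12\big[\operatorname{tr}(\nabla^2G\,\dot\Sigma)\big]_{j+1}.$$
For smooth $G(A,B,V)$, this gives
$$\partial_x[G]_j=[\partial_A\partial_BG]_{j+1},\quad \partial_y[G]_j=[\partial_A\partial_VG]_{j+1},\quad \partial_z[G]_j=[\partial_B\partial_VG]_{j+1}. \tag{7}$$

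**Proof of Lemma 9.** By symmetry it suffices to show that $\partial_zT\ge0$ when $y\ge\max\{0,xz\}$. By (7), $\partial_zT=[\psi(A)\psi'(B)q'(V)]_1$. Choose $M$ so that
$$V=w_1,\qquad B=zw_1+\sqrt{1-z^2}\,w_2,\qquad A=\ell(B)+\gamma w_3,$$
where $\gamma>0$ and
$$\ell(B)=\frac{(x-yz)B+(y-xz)V}{1-z^2}.$$
The integrand is even in $w$, so it suffices to treat $V>0$, where $q'(V)\ge0$. Fix $V>0$ and $|w_3|$, and let $P(s)=\psi(s+\gamma w_3)+\psi(s-\gamma w_3)$. This function is odd, and non-negative for $s\ge0$. We must show that
$$\int P(\ell(B))\,\omega(B)\,dB\ge0,\qquad \omega(B)=\psi'(B)\,f_1\Big(V^2+w_3^2+\frac{(B-zV)^2}{1-z^2}\Big).$$

The two factors of $\omega$ are non-negative, and are non-increasing in the distance from $0$ and from $zV$ respectively. At these two centers,
$$\ell(0)=\frac{(y-xz)V}{1-z^2}\ge0,\qquad \ell(zV)=yV\ge0 .$$
If $\ell$ is constant, we are done. Otherwise let $\bar B$ be the reflection of $B$ about the zero of $\ell$. Both centers lie in the half-line $\{\ell\ge0\}$, so any $B$ in that half-line is at least as close to each of them as $\bar B$ is. Therefore $\omega(B)\ge\omega(\bar B)$ there, and the integral equals
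$$\int_{\{\ell\ge0\}}P(\ell(B))\big(\omega(B)-\omega(\bar B)\big)\,dB\ge0 .\qquad∎$$

**Proof of Lemma 10.** It suffices to show that $\partial_\lambda\partial_xT(x;\lambda y,\lambda z)\le0$, and then to integrate over the first argument. Let $G(A,B)=\psi'(A)\psi'(B)$. Applying (7) twice,
$$\partial_\lambda\partial_xT(x;\lambda y,\lambda z)=\big[(y\,\partial_AG+z\,\partial_BG)\,q'(V)\big]_2 .$$
Choose $M$ so that $V=w_1$ and $(A,B)=\lambda V(y,z)+Nw'$, where $w'=(w_2,w_3)$ and $N$ is invertible. The right side is $\int q'(V)\,J_V'(\lambda V)\,dV$, where
$$J_V(s)=\int_{\mathbb R^2}G\big(s(y,z)+Nw'\big)\,f_2(V^2+\|w'\|^2)\,dw' .$$
The function $G$ is a mixture of indicators of centered rectangles. As a function of $Nw'$, the weight is even with convex superlevel sets. By Anderson's theorem, $J_V$ is even and non-increasing on $[0,\infty)$. Hence $q'(V)J_V'(\lambda V)\le0$ for all $V$. ∎

#### B.2.2 Proof of Theorem 3

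The hypotheses give $|\sigma_{lh}|<1$ and $|\sigma_{lc}|<1$. Since $(\rho_h,\rho_l,\sigma_{lh})\in\mathcal E$,
$$\sigma_{lh}\ge\rho_l\rho_h-\sqrt{(1-\rho_l^2)(1-\rho_h^2)}\ge2\rho_l^2-1 .$$

**Case (i).** Let $\lambda=\rho_c/\rho_l\in[0,1]$. If $\lambda>0$, put $z=\sigma_{ch}/\lambda$, so that $\sigma_{lh}\le z\le\rho_l/\rho_h$. If $\lambda=0$, the hypotheses force $\sigma_{ch}=0$, and we put $z=\sigma_{lh}$.

In both cases $(\rho_c,\sigma_{ch})=\lambda(\rho_l,z)$ and $-1<2\rho_l^2-1\le z<1$. Thus $(\rho_l,\rho_l,z)\in\mathcal E$. Also $(\rho_h,\rho_l,z)\in\mathcal E$ by convexity, since this holds at $z=\sigma_{lh}$ and at $z=\rho_l/\rho_h$. Now
$$\begin{aligned}
T(\rho_h;\rho_c,\sigma_{ch})-T(\rho_l;\rho_c,\sigma_{lc})
&\ge T(\rho_h;\rho_c,\sigma_{ch})-T(\rho_l;\rho_c,\sigma_{ch})\\
&\ge T(\rho_h;\rho_l,z)-T(\rho_l;\rho_l,z)\\
&\ge T(\rho_h;\rho_l,\sigma_{lh})-T(\rho_l;\rho_l,z)\\
&> T(\rho_h;\rho_l,\sigma_{lh})-T(\rho_l;\rho_l,1).
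\end{aligned}$$
The first step is Lemma 9, because $\sigma_{lc}\le\sigma_{ch}$ and $\rho_l\sigma_{ch}\le\max\{0,\rho_h\sigma_{ch}\}\le\rho_c$. The second is Lemma 10. The third is trivial if $\lambda=0$, and otherwise follows from Lemma 9 because $\rho_hz\le\rho_l$. The last is Lemma 8. By (6), $\Gamma>0$.

**Case (ii), the classifier's terms.** We claim that $\min\{\rho_c,\sigma_{lc}\}\le\rho_l$ implies
$$T(\rho_l;\rho_c,\sigma_{lc})\le T(\rho_l;\rho_l,1),\qquad\text{strictly if }\rho_c<1. \tag{8}$$
If $\rho_c\le\rho_l$, this is Lemma 8. Otherwise $\sigma_{lc}\le\rho_l<\rho_c$, and $(\rho_l,\rho_c,\rho_l)\in\mathcal E$ because $\rho_c\ge2\rho_l^2-1$. Lemma 9, the symmetry of $T$ and Lemma 8 give
$$T(\rho_l;\rho_c,\sigma_{lc})\le T(\rho_l;\rho_c,\rho_l)=T(\rho_l;\rho_l,\rho_c)\le T(\rho_l;\rho_l,1).$$
The last step is strict if $\rho_c<1$. This proof of (8) does not involve $w_h$.

**Case (ii), the expert's terms.** By (6) and (8), it remains to prove
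$$T(\rho_h;\rho_l,\sigma_{lh})\le T(\rho_h;\rho_c,\sigma_{ch}),\qquad\text{strictly if }\rho_c=1.$$
If $\rho_c=1$, the right side equals $T(\rho_h;\rho_h,1)$, and Lemma 8 gives strict inequality.

In general, fix $x=\rho_h$ and consider the convex cone
$$\mathcal K=\{(y,z)\in[0,\infty)^2:\ xz\le y,\ xy\le z\}.$$
By hypothesis, the target $(\rho_c,\sigma_{ch})$ lies in $\mathcal K$ and dominates the starting point $(y_0,z_0)=(\rho_l,\sigma_{lh})$ in both coordinates. If the starting point is outside $\mathcal K$, we first make one of two moves.

- If $z_0<xy_0$, raise $z$ to $xy_0$, which is at most $\rho_h\rho_c\le\sigma_{ch}$. Along the way, $\max\{0,xz\}\le y_0$.
- If $y_0<xz_0$, raise $y$ to $xz_0$, which is at most $\rho_h\sigma_{ch}\le\rho_c$. Along the way, $\max\{0,xy\}\le z_0$.

The new triple lies in $\mathcal E$, since one entry is the product of the other two. We are now at a point of $\mathcal K$ that the target dominates, and we move to the target in a straight line. By Lemma 9, $T$ does not decrease on any of these segments. ∎

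#### B.2.3 Proof of Theorem 4

**Sufficiency.** In (a) we have $\rho_h=1$, $\sigma_{ch}=\rho_c$ and $\sigma_{lh}=\rho_l$. Condition (2) then gives case (i) of Theorem 3 if $\rho_c<\rho_l$, and case (ii) if $\rho_c\ge\rho_l$. In (b), $2\Gamma=T(\rho_l;\rho_l,1)-T(\rho_l;\rho_c,\sigma_{lc})$, which is positive by (8).

**Necessity.** Since $\Delta$ is even in $u$,
$$\Gamma=(1-\alpha)\big(\mathbb E[\Delta\mid U_c>t]-\mathbb E[\Delta\mid U_l>t]\big).$$
It is enough to obtain $\Gamma<0$ when $\psi$ is a clipped linear function or the sign function. Convolving with a narrow Gaussian then gives a smooth sigmoidal link, and $\Gamma<0$ persists by dominated convergence. The admissible $t$ below contain an open interval, so $\alpha$ can be taken rational.

By our sign convention, if (2) fails then one of the following two cases occurs. If (3) fails then the second occurs.

*Case 1: $0<\rho_c<b:=\min\{\rho_l,\sigma_{lc}\}$, in setting (a).* Take $\psi(a)=\max\{-1,\min\{1,a/(bt)\}\}$ and let $\alpha\to1$. For both spherical and Gaussian features and any unit vector $v$, conditionally on $\langle v,u\rangle>t$, we have $u/t\to v$ in probability. Since $\Delta$ is a fixed bounded continuous function of $u/t$,
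$$\mathbb E[\Delta\mid U_c>t]\to\frac{\rho_c}{2b}\Big(\frac{\rho_c}{b}-1\Big)<0,\qquad \mathbb E[\Delta\mid U_l>t]\to0 .$$
So $\Gamma<0$ for $\alpha$ near $1$.

*Case 2: $\rho_l<b:=\min\{\rho_c,\sigma_{lc}\}$.* Here $b<1$, as $\rho_l<1$. Take $\psi=\operatorname{sign}$. In both settings, $\Delta=\mathbf 1\{U_\star U_l<0\}$ almost surely.

For spherical features, choose $\sqrt{1-b^2}<t<\sqrt{1-\rho_l^2}$. The cap $\{U_c>t\}$ has angular radius less than $\frac\pi2-\arccos b$, so $U_\star$ and $U_l$ are both positive on it. The cap $\{U_l>t\}$ has radius greater than $\frac\pi2-\arccos\rho_l$, so it contains a nonempty open set on which $U_\star<0$. Hence $\Gamma<0$.

For Gaussian features, let $\Phi$ be the normal distribution function and $\zeta(r)=r/\sqrt{1-r^2}$. A union bound over the events $U_\star<0$ and $U_l<0$ gives
$$\mathbb E[\Delta\mid U_c>t]\le2\Phi(-\zeta(b)t).$$
On the other hand,
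$$\mathbb E[\Delta\mid U_l>t]\ge\Pr[U_l\le t+1\mid U_l>t]\;\Phi\big(-\zeta(\rho_l)(t+1)\big).$$
The conditional probability tends to $1$, and $\zeta(\rho_l)<\zeta(b)$. So $\Gamma<0$ for large $t$. ∎

### B.3 Proofs of Theorems 5 and 6

#### B.3.1 Proof of Theorem 5

Let $m_c=\frac1n\mathbb E\sum_{i\in S_c}U_{c,i}^2$ and $m_p=\frac1n\mathbb E\sum_{i\in S_p}U_{l,i}^2$. These are sums of second moments of order statistics, and depend only on $(n,\alpha,d)$. Define
$$\kappa_n=\frac{\alpha-dm_c}{2(d-1)},\qquad \eta_n=\frac{d(m_p-m_c)}{\alpha-dm_c}. \tag{9}$$
ConfSel selects the $k$ smallest squares, and $\mathbb EU_c^2=1/d$. Hence $m_c\le m_p$ and $m_c<\alpha/d$. By (5), both $m_c$ and $m_p$ tend to $\mathbb E[U_l^2\mathbf 1\{|U_l|\le t\}]$, which is less than $\alpha/d$. This proves the stated properties of $\kappa_n$ and $\eta_n$.

Each algorithm depends only on the scores $V_i=\langle v,u_i\rangle$, where $v=w_c$ or $v=w_l$. Given these scores,
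$$\mathbb E[u_iu_i^\top\mid V_1,\dots,V_n]=V_i^2vv^\top+\frac{1-V_i^2}{d-1}(I_d-vv^\top).$$
Since $\Delta=\frac12(w^\star)^\top uu^\top(w_h-w_l)$, the corresponding rejected set $S$ and moment $m$ satisfy
$$\frac1n\mathbb E\sum_{i\in S}\Delta_i=\frac{(\alpha-m)(\rho_h-\rho_l)-(\alpha-dm)Q(v)}{2(d-1)}.$$
Substitute this into (4), and use $\alpha-dm_p=(1-\eta_n)(\alpha-dm_c)$. ∎

#### B.3.2 Proof of Theorem 6

Put $\varepsilon=L/g'(0)$, $\tau=\max\{1,t\}$ and $\chi=\psi/(2g'(0))$. Then $\chi$ is odd, $\chi'(0)=1$, $\chi'$ is $\varepsilon$-Lipschitz, and $\delta=\varepsilon\tau$. Write
$$\Delta=2g'(0)^2\big(U_\star(U_h-U_l)+R\big),\qquad R=R_h-R_l,\qquad R_j=\chi(U_\star)\chi(U_j)-U_\star U_j .$$

**The linear term.** For a unit vector $v$, $\mathbb E[uu^\top q(\langle v,u\rangle)]=(1-\alpha)I_d+2t\phi(t)vv^\top$. So the linear term contributes $4g'(0)^2t\phi(t)(Q(w_c)-Q(w_l))$ to $\Gamma$. With $\theta=\arccos|\sigma_{lc}|$, it remains to prove
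$$\big|\mathbb E[R\,(q(U_c)-q(U_l))]\big|\le2t\phi(t)\,\theta\,(6\delta+3\delta^2). \tag{10}$$
We may assume that $\chi\in C^2$. Indeed, mollifying $\chi''$ with an even kernel and integrating twice preserves the listed properties of $\chi$, and dominated convergence applies.

**Rotating the rejection direction.** Move $v$ at unit speed along a great circle from $w_l$ to the nearer of $\pm w_c$. This path has length $\theta$. Let $V=\langle v,u\rangle$ and $W=\langle\dot v,u\rangle$, and put $N(s)=\mathbb E[\partial_WR\mid V=s]$. By rotational invariance, we may apply the rotation to the argument of $R$ rather than to that of $q$. Gaussian integration by parts in $W$ then shows that the derivative of $\mathbb E[Rq(V)]$ along the path is
$$\mathbb E\big[(V\partial_WR-W\partial_VR)\,q(V)\big]=\int_{|s|>t}\big(sN(s)-N'(s)\big)\phi(s)\,ds=2\phi(t)N(t).$$
The last step uses that $N$ is odd, which holds because $R$ is even. Since $N(0)=0$, (10) follows once we show that $|N'(s)|\le6\delta+3\delta^2$ for $|s|\le t$.

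**The remainder.** We have $N'(s)=\mathbb E[\partial_V\partial_WR\mid V=s]$. Let $A=U_\star$ and $B=U_j$, and let $(a_1,a_2)$ and $(b_1,b_2)$ be the components of $w^\star$ and $w_j$ along $(v,\dot v)$. Then
$$\partial_V\partial_WR_j=a_1a_2\,\chi''(A)\chi(B)+b_1b_2\,\chi(A)\chi''(B)+(a_1b_2+a_2b_1)\big(\chi'(A)\chi'(B)-1\big).$$
The three coefficients are at most $\frac12$, $\frac12$ and $1$ in absolute value. Moreover,
$$|\chi''|\le\varepsilon,\qquad|\chi(A)|\le|A|+\tfrac\varepsilon2A^2,\qquad|\chi'(A)\chi'(B)-1|\le\varepsilon|A|+\varepsilon|B|+\varepsilon^2|AB| .$$
For $|s|\le t$, $\mathbb E[A^2\mid V=s]=a_1^2s^2+1-a_1^2\le\tau^2$, and likewise for $B$. By Cauchy–Schwarz,
$$\mathbb E\big[|\partial_V\partial_WR_j|\ \big|\ V=s\big]\le\big(\delta+\tfrac12\delta^2\big)+\big(2\delta+\delta^2\big).$$
Summing over $j\in\{h,l\}$ gives $|N'(s)|\le6\delta+3\delta^2$. ∎
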